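# A level method with nearly optimal deterministic oracle complexity on every compact convex subset of Euclidean space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical efficiency estimate $O((DL/\epsilon)^2)$ of subgradient level methods depends on the feasible set only through its diameter $D$. We give a level method that retains this estimate and is nearly optimal for each compact convex feasible set separately. For convex objectives whose subgradients have Euclidean norm at most $L$, it certifies any accuracy $\epsilon$ within $O(\ln^8(3+DL/\epsilon))$ times the worst-case number of evaluations of the best deterministic method designed for that set and accuracy. This factor is independent of the dimension, and the method needs neither $L$, $\epsilon$ nor the optimal value. Up to such factors, the complexity equals the sequential fat-shattering dimension of the set at a single scale. Only evaluations are counted; we do not give an efficient implementation.

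## 1 Introduction

We study the number of objective and subgradient evaluations needed to solve

$$f^*=\min\{f(x):x\in S\}. \tag{1.1}$$

Here $S\subset\mathbb R^N$ is a known compact convex set of diameter $D>0$, and $f$ is convex. At each $x\in S$ an oracle returns $f(x)$ and a subgradient $g_f(x)$ of Euclidean norm $|g_f(x)|\le L_f$.

Level methods [LNN95, Kiw93] maintain bounds $f^k_{\rm low}\le f^*\le f^k_{\rm up}$, where $f^k_{\rm up}$ is the best value found, and reduce the gap $\Delta^k$ between them. The main theorem of Kiwiel [Kiw93, Theorem 3.6] states that, given $\bar D\ge D$ and a suitable initial lower bound,

$$k>c\,(\bar DL_f/\epsilon)^2\quad\Rightarrow\quad f^k_{\rm up}-f^*\le\Delta^k<\epsilon \tag{1.2}$$

for every $\epsilon>0$. The best parameters give $c\approx4.4995$, or $c=4$ if only evaluations are counted. On balls of large dimension the order in (1.2) is optimal [NeY83], and the exact minimax error is known [DrT16]. On other sets (1.2) can be far from optimal. Our aim is an estimate that is nearly the best possible for the given set $S$.

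It involves the following notion from online learning [Lit88, RST15]. A *tree of depth $q$ and margin $s>0$* in a set $X$ consists of vectors $g_t$ with $|g_t|\le1$, numbers $b_t$, and points $x(\xi)\in X$, $\xi\in\{\pm1\}^q$. The pair $(g_t,b_t)$ may depend on $\xi_1,\dots,\xi_{t-1}$, and

$$\xi_t\big(\langle g_t,x(\xi)\rangle-b_t\big)\ge s\quad\text{for all }\xi\text{ and }t=1,\dots,q. \tag{1.3}$$

The *sequential fat-shattering dimension* $\operatorname{sfat}(X,s)$ is the largest depth of such a tree, or $0$ if there is none.

Let $\Lambda=\ln(3+DL_f/\epsilon)$. We construct a level method, depending only on $S$, such that

$$k\ge\min\big\{4(DL_f/\epsilon)^2,\ C\Lambda^7\operatorname{sfat}(S,c_0\epsilon/L_f)\big\}\quad\Rightarrow\quad f^k_{\rm up}-f^*\le\Delta^k<\epsilon \tag{1.4}$$

for all $\epsilon>0$, with absolute constants $C,c_0>0$.

To assess (1.4), let $\mathcal N(S,\delta)$ be the least $k$ for which some deterministic method has the following property. For every convex $f$ with Lipschitz constant $1$ on $\mathbb R^N$ and every subgradient oracle, one of its first $k$ trial points lies in $S$ and has value at most $f^*+\delta$. The method may know $\delta$ and may place trial points outside $S$. We prove that

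$$\operatorname{sfat}(S,c_0\epsilon/L_f)\le C\Lambda\,\mathcal N(S,\epsilon/L_f). \tag{1.5}$$

Thus, on every set and at every accuracy, our method is optimal among deterministic methods up to the factor $C\Lambda^8$.

The closest earlier work is that of Bullins, Guzmán, Martínez-Rubio and Molina [BGM26]. They bound the error for general sets and norms by combining sequential fat-shattering dimensions over many scales, and obtain nearly optimal rates on high-dimensional $\ell_p$ balls. Polynomial-time methods for such balls, based on stable centers such as the Steiner point, appear in [LGD26, MaG26].

Two gaps remain in these results for general $S$. First, the online game of [BGM26] cannot yield errors of order smaller than $1/k$, even on a segment, where bisection converges linearly. Second, the oracle lower bound used there [SrS12] involves the ordinary, nonsequential fat-shattering dimension, so it matches only when the two dimensions are comparable. Estimates (1.4) and (1.5) close both gaps for the Euclidean norm. They give a sequential counterpart, up to logarithms, of the characterization asked for in [Sri12, §10.1.2].

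The proof has two main new ingredients. One is geometric: after a subspace of small dimension is factored out, the sequential dimension of a convex set decays at least inversely with the margin. The other is a space dilation scheme that handles the removed subspace at an additive cost.

In §2 we reduce (1.1) to the choice of centers for cuts. Covering estimates are collected in §3, and §4 proves the geometric result. A minimax rule is analyzed in §5 and combined with space dilation in §6. Estimates (1.4) and (1.5) are established in §§7 and 8.

Throughout, $B$ is the Euclidean unit ball, $B_1^n$ is the unit $\ell_1$ ball of $\mathbb R^n$, and $P_X$ is the Euclidean projection on $X$. We write $v_\pm=\max\{\pm v,0\}$, and $1{:}n$ for $1,\dots,n$. For matrices, $\|\cdot\|$ is the spectral norm. The Gaussian width of $X$ is $w(X)=\mathbb E\sup_{x\in X}\langle\zeta,x\rangle$, with $\zeta$ standard normal. The letter $C$ denotes absolute constants that may change from line to line; numbered constants are fixed.

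## 2 The level algorithm

We first isolate the property of projections on which estimates like (1.2) rest.

**Definition 2.1.** A *center rule of length $n$* produces points $z^t\in\mathbb R^N$, $t=1{:}n$, where $z^t$ is a function of previously received vectors $u^1,\dots,u^{t-1}\in B$. It has *tolerance $\delta$* if

$$\min_{t=1:n}\langle u^t,z^t-x\rangle\le\delta\quad\text{for all }x\in S\text{ and }u^1,\dots,u^n\in B. \tag{2.1}$$

For example, take $z^1\in S$ and $z^{t+1}=z^t-\delta u^t$ with $\delta=D/\sqrt n$. When $|u^t|=1$, this step is a projection on a halfspace, as in [Kiw93]. If (2.1) failed at $x$, each step would reduce $|z^t-x|^2$ by more than $\delta^2=D^2/n$, which is impossible. Hence this rule has tolerance $D/\sqrt n$.

Let $\delta^*(n)$ be the infimum of the tolerances of all rules of length $n$. It is nonincreasing in $n$. It is also positive: on a segment of length $D$ in $S$, one can choose unit vectors $u^t$ along the segment so that each cut retains at least half of what remains, whence $\delta^*(n)\ge2^{-n-1}D$. For each $l\ge0$ we may therefore fix a rule $\mathcal R_l$ of length $2^l$ and tolerance

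$$\delta_l\le\min\{2\delta^*(2^l),\ 2^{-l/2}D\}. \tag{2.2}$$

**Algorithm 2.2.**

*Step 0 (Initialization).* Set $k=t=1$, $l=0$, $f^0_{\rm up}=\infty$ and $f^0_{\rm low}=-\infty$.

*Step 1 (Trial point).* Obtain $z^t$ from $\mathcal R_l$ and set $x^k=P_S(z^t)$.

*Step 2 (Evaluation).* Compute $f(x^k)$ and $g^k=g_f(x^k)$. Set $f^k_{\rm up}=\min\{f^{k-1}_{\rm up},f(x^k)\}$ and $f^k_{\rm lev}=f(x^k)-\delta_l|g^k|$. If $g^k=0$, stop.

*Step 3 (Cut).* Let $\nu=(z^t-x^k)/|z^t-x^k|$, or $\nu=0$ if $z^t=x^k$. Pass $u^t=(g^k+\langle g^k,\nu\rangle_-\,\nu)/|g^k|$ to $\mathcal R_l$.

*Step 4 (Lower bound).* If $t<2^l$, set $f^k_{\rm low}=f^{k-1}_{\rm low}$ and add $1$ to $t$. Otherwise set $f^k_{\rm low}=\max\{f^{k-1}_{\rm low},\min_{j=2^l:k}f^j_{\rm lev}\}$, reset $t$ to $1$, and add $1$ to $l$.

*Step 5 (Gap).* Set $\Delta^k=f^k_{\rm up}-f^k_{\rm low}$, add $1$ to $k$, and return to Step 1.

Group $l$ consists of the iterations $2^l\le k<2^{l+1}$, each making one evaluation. A stop at Step 2 yields a minimizer, and we then regard all remaining gaps as zero. Step 3 uses the conditional subgradient of [Kiw93, Lemma 15.2], which allows centers outside $S$; see [Cut20] for the same device in online learning.

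**Lemma 2.3.** *We have $f^k_{\rm low}\le f^*$ for all $k$. Suppose $m\ge0$ is such that $\delta_lL_f<\epsilon$ whenever $2^l>m$. Then $\Delta^k<\epsilon$ at every iteration $k\ge4m$.*

*Proof.* At Step 3, $|u^t|\le1$ and $\langle u^t,z^t-x^k\rangle\ge0$. Also $\langle\nu,x^k-x\rangle\ge0$ for all $x\in S$. For a minimizer $x^*$ this gives

$$\langle u^t,z^t-x^*\rangle\ge\langle g^k,x^k-x^*\rangle/|g^k|\ge(f(x^k)-f^*)/|g^k|.$$

By (2.1), each complete group contains an iteration with $f^k_{\rm lev}\le f^*$, so the lower bounds are valid. At the end of group $l$ we have $\Delta^k\le\delta_lL_f$, and the gap never increases. The first group with $2^l>m$ ends at $k=2^{l+1}-1$, which equals $1$ if $l=0$ and is less than $4m$ otherwise. □

It remains to construct short rules with small tolerance.

## 3 Trees and predictors

A *predictor* $p$ assigns a number $p(g_1,\dots,g_t)$ to each finite sequence in $B$. A family of predictors is an *$(n,s)$-cover* of $X$ if, for all $x\in X$ and $g_1,\dots,g_n\in B$, some member satisfies

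$$|p(g_1,\dots,g_t)-\langle g_t,x\rangle|\le s\quad\text{for }t=1{:}n.$$

Let $h(X,n,s)$ be the logarithm of the least size of such a cover. This quantity is monotone in each argument, and is unchanged when $X$ is translated or replaced by $-X$. It vanishes if $X$ lies in a ball of radius $s$. Adding predictors, or uniting covers, gives

$$h(X+X',n,s+s')\le h(X,n,s)+h(X',n,s'), \tag{3.1}$$

$$h\Big(\bigcup_{i=1}^MX_i,n,s\Big)\le\ln M+\max_ih(X_i,n,s). \tag{3.2}$$

The following facts are essentially known; see [Lit88, RST15] for (i)–(iii), and [BGM26] for an estimate like (iv).

**Lemma 3.1.** *Let the nonempty set $X$ lie in a ball of radius $r$. Then:*

(i) $\operatorname{sfat}(X,s)\le(r/s)^2$.

(ii) $h(X,n,2s)\le\operatorname{sfat}(X,s)\ln(1+n(2+r/s))$.

(iii) *If $X$ has a tree of depth $n$ and margin greater than $s$, then $n\ln2\le h(X,n,s)$.*

(iv) $h(\rho B_1^n,2n,s)\le C(\rho/s)\ln(2n+\rho/s)$ *for all $\rho,s>0$.*

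*Proof.* (i) Let $x^0$ be the center of the ball. Sum (1.3) over $t$ and average over uniform signs to get

$$qs\le\mathbb E\Big\langle\sum_t\xi_tg_t,\ x(\xi)-x^0\Big\rangle\le r\sqrt q.$$

(ii) Maintain a set $X'\ni x$, initially $X$. Given $g$, split $X'$ into the slabs $\{x'\in X':2si\le\langle g,x'\rangle<2s(i+1)\}$, $i\in\mathbb Z$. At most $2+r/s$ of them are nonempty. Call a nonempty slab *full* if its value of $\operatorname{sfat}(\cdot,s)$ equals that of $X'$. Two nonadjacent full slabs would yield a deeper tree in $X'$. Hence we can predict a value that is within $2s$ of $\langle g,\cdot\rangle$ on all full slabs.

If the error at $x$ exceeds $2s$, replace $X'$ by the slab containing $x$ and output the midpoint of its interval instead. Each such correction reduces $\operatorname{sfat}(X',s)$. The times and slabs of the corrections determine a predictor, and counting these lists proves (ii).

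(iii) Consider two sign sequences and the first index at which they differ. A predictor has received the same vectors along both, while the two true values differ by more than $2s$. Thus the $2^n$ sequences need distinct predictors.

(iv) We may assume $s<\rho$. Let $m=\lceil\rho/s\rceil$, and use Maurey's sampling argument [Pis81]. Each point of $\rho B_1^n$ is the mean of a random vertex, and the average of $m$ independent copies has mean square error at most $\rho^2/m$. Hence $(2n)^m$ balls of radius $r=\rho/\sqrt m$ cover $\rho B_1^n$. Since $(r/s)^2\le\rho/s$, the claim follows from (3.2), (i) and (ii). □

## 4 Factoring out a subspace

In this section and in §6 we use the normalization

$$0\in S,\qquad d:=\operatorname{sfat}(S,1/4)\ge1,\qquad\Lambda_0:=\ln(3+D). \tag{4.1}$$

By Lemma 3.1(i), $d\le16D^2$. By Lemma 3.1(ii), if $C_0$ is large enough, the integer $K=\lceil C_0d\Lambda_0\rceil$ satisfies

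$$h(S,7K,1/2)\le K,\qquad d\le K,\qquad\ln K\le C\Lambda_0. \tag{4.2}$$

The idea is as follows. Averaging the points of $m$ trees of depth $q$ and margin $s$ should encode $mq$ signs at margin $s/m$, which (4.2) forbids when $mq\gg K$ and $s\ge m$. The difficulty is that each tree disturbs the measurements made on the others. The next lemma will bound this disturbance.

We need three standard results. Below, $\gamma$ is a standard normal vector in $\mathbb R^K$.

- *Pisier's $K$-convexity inequality* [Pis89, Theorem 2.5]. Let $\|\cdot\|_\circ$ be a norm on $\mathbb R^N$ whose unit ball lies between $B$ and $RB$. Let $X(\gamma)\in\mathbb R^N$ satisfy $\mathbb E\|X\|_\circ^2\le1$, and let $A=\mathbb E[X\gamma^T]$. Then $(\mathbb E\|A\gamma\|_\circ^2)^{1/2}\le C(1+\ln R)$.
- *Sudakov's inequality* [LeT91, §3.3]. If $X$ contains $M$ points at mutual distances at least $\iota$, then $\iota\sqrt{\ln M}\le Cw(X)$.
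- *Chevet's inequality* [LeT91, §3.3]. If $Z$ is a $K\times N$ standard Gaussian matrix and $\Gamma\succeq0$, then $\mathbb E\|Z\Gamma^{1/2}\|\le\sqrt{K\|\Gamma\|}+\sqrt{\operatorname{tr}\Gamma}$.

The use of $K$-convexity with an extremal determinant follows the local theory of normed spaces; cf. [MiP87, Pis89].

**Lemma 4.1.** *If $N>K$, there is a $K$-dimensional subspace $E_0$ such that*

$$w(\Gamma^{1/2}S)\le C\sqrt K\Lambda_0^2$$

*for every $\Gamma\succeq0$ that vanishes on $E_0$ and has $\operatorname{tr}\Gamma\le1$ and $\|\Gamma\|\le2/K$.*

*Proof.* (i) Let $\|\cdot\|_\circ$ have the unit ball $S'=S-S+B$. Then $S\subset S'$ and $B\subset S'\subset(1+D)B$. For a matrix $A$ with $N$ rows put

$$\ell(A)=(\mathbb E\|A\gamma\|_\circ^2)^{1/2},\qquad v(A)=\det(A^TA)^{1/2},$$

with $\gamma$ standard normal of the appropriate dimension. Let $A_0$ maximize $v$ over $N\times K$ matrices with $\ell(A)\le1$. It has rank $K$; let $E_0$ be its range. By rotation invariance, we may assume that its columns are orthogonal, with lengths $\alpha_1\ge\dots\ge\alpha_K>0$.

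By (3.1) and (4.2), $h(S',K,2)\le2K$. Feeding an orthonormal basis of $E_0$ to the predictors shows that $2S'\cap E_0$ is covered by at most $e^{2K}$ cubes of side $8$. The set $\{\gamma:\|A_0\gamma\|_\circ\le2\}$ has Gaussian measure at least $3/4$, hence volume at least $\frac34(2\pi)^{K/2}\ge1$. Its image under $A_0$ is $2S'\cap E_0$, so

$$v(A_0)\le(8e^2)^K\le60^K.$$

(ii) Let $A$ be any $N\times K$ matrix with $\ell(A)\le1$. Let $\sigma_1\ge\dots\ge\sigma_K$ be the singular values of $P_{E_0^\perp}A$. Fix $j\le K$ and put $\theta=j/K$. Let $V$ hold the first $j$ right singular vectors, and let $A_0'$ hold the first $K-j$ columns of $A_0$.

The matrix $A'=[(1-\theta)A_0',\ \theta AV]$ has $\ell(A')\le1$, by the triangle and Jensen inequalities. Since the columns of $A_0'$ lie in $E_0$,

$$\prod_{i\le K}\alpha_i\ge v(A')\ge(1-\theta)^{K-j}(\theta\sigma_j)^j\prod_{i\le K-j}\alpha_i,$$

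where $(1-\theta)^{K-j}$ is read as $1$ if $j=K$. Now $(1-\theta)^{K-j}\ge e^{-j}$ and $\prod_{i>K-j}\alpha_i\le v(A_0)^{j/K}\le60^j$. Therefore $\sigma_j\le60eK/j$, and $\sum_j\sigma_j\le CK\Lambda_0$.

(iii) Let $G$ be a $K\times N$ matrix vanishing on $E_0$. Let $X(\gamma)$ be the maximizer of least Euclidean norm of $\langle G^T\gamma,\cdot\rangle$ on $S$, and let $A=\mathbb E[X\gamma^T]$. Pisier's inequality gives $\ell(A)\le C\Lambda_0$. By (ii),

$$\mathbb E\max_{x\in S}\langle G^T\gamma,x\rangle=\operatorname{tr}(GP_{E_0^\perp}A)\le C\|G\|K\Lambda_0^2.$$

Apply this with $G=Z\Gamma^{1/2}$, where $Z$ is independent of $\gamma$, and average over $Z$. The left side becomes $\mathbb E|\gamma|\,w(\Gamma^{1/2}S)$, and $\mathbb E|\gamma|\ge\sqrt{K/2}$. Chevet's inequality gives $\mathbb E\|G\|\le\sqrt2+1$. □

**Lemma 4.2.** *Let $N>K$ and $W=C_1K\Lambda_0^2$, with $C_1$ large enough. For each $q=1{:}K$ there is a subspace $E_q$ of dimension at most $2K$ such that $S$ has no tree of depth $q$ and margin $W/q$ with all its vectors $g_t$ in $E_q^\perp$.*

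*Proof.* Put $s=W/q$. Suppose that such a tree exists for every subspace of dimension at most $2K$.

(i) We first find a random tree whose vectors are spread out. For a tree $\mathcal T$ let $\Gamma(\mathcal T)=q^{-1}\sum_t\mathbb E\,g_tg_t^T$, the signs being uniform. Let $\mathcal G$ be the convex hull of these matrices over all trees in $S$ of depth $q$ and margin $s$ with vectors in $E_0^\perp$.

We claim that some $\Gamma\in\mathcal G$ has $\|\Gamma\|<2/K$. Otherwise, separate $\mathcal G$ from the open convex set of symmetric matrices with largest eigenvalue below $2/K$. This gives $\Theta\succeq0$ with $\operatorname{tr}\Theta=1$ and $\operatorname{tr}(\Theta\Gamma)\ge2/K$ on $\mathcal G$. By assumption, some tree has its vectors orthogonal to $E_0$ and to the $K$ leading eigenvectors of $\Theta$. For that tree $\operatorname{tr}(\Theta\Gamma(\mathcal T))\le1/K$, a contradiction.

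Fix such a $\Gamma$. It equals $\mathbb E\,\Gamma(\mathcal T)$ for a random tree $\mathcal T$ taking finitely many values. Let $x\in S$ be the point of $\mathcal T$ selected by independent uniform signs.

(ii) Lemma 4.1 and Sudakov's inequality show that $\Gamma^{1/2}S$ is covered by at most $e^{q/100}$ balls of radius $\iota=C\Lambda_0^2\sqrt{K/q}$, where $C$ does not depend on $C_1$. Let $J$ be the index of the first ball containing $\Gamma^{1/2}x$. Put $\bar x(J)=\mathbb E[x\mid J]$ and $r=x-\bar x(J)$. The conditional mean minimizes mean square error, so

$$\mathbb Er=0,\qquad\mathbb E\langle r,\Gamma r\rangle\le\iota^2.$$

Let $m=\lceil6K/q\rceil$ and $n=mq$, so that $6K\le n\le7K$. For $C_1$ large enough,

$$s\ge m\quad\text{and}\quad4m\iota^2/s^2\le1/16. \tag{4.3}$$

(iii) Take $m$ independent copies $(\mathcal T^j,\xi^j,x^j,J^j,r^j)$ of this construction. By convexity, $\hat x=m^{-1}\sum_jx^j\in S$. List the $n$ realized vectors $g_t^j$ in lexicographic order of $(j,t)$. Fix an $(n,1/2)$-cover of $S$ of size at most $e^K$. Take its first member that is accurate for $\hat x$ on this list, and call its predictions $p_t^j$.

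Guess $\xi^j_t$ to be the sign of

$$mp^j_t-b^j_t-\sum_{i\ne j}\langle g^j_t,\bar x(J^i)\rangle,$$

with ties resolved as $+1$. This number is within $m/2\le s/2$ of

$$\big(\langle g_t^j,x^j\rangle-b_t^j\big)+\sum_{i\ne j}\langle g_t^j,r^i\rangle.$$

By (1.3), the guess can be wrong only if the last sum has modulus at least $s/2$. The vectors $r^i$, $i\ne j$, are independent, centered, and independent of $g^j_t$. Hence the second moment of that sum, averaged over $t$, is at most $m\iota^2$. By Chebyshev's inequality and (4.3), the expected number of wrong guesses is at most $n/16$. So with probability at least $1/2$ there are at most $n/8$ of them.

(iv) Condition on $\mathcal T^1,\dots,\mathcal T^m$; the $n$ signs remain uniform. They can be recovered one by one from the chosen predictor, the indices $J^1,\dots,J^m$, and the set of wrong guesses. Indeed, the signs already recovered determine the next vector, threshold and prediction.

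There are at most $e^{0.38n}$ subsets of $\{1{:}n\}$ of size at most $n/8$. Thus the probability in (iii) is at most

$$2^{-n}e^Ke^{n/100}e^{0.38n}\le e^{K-0.3n}\le e^{-0.8}<1/2,$$

a contradiction. □

**Theorem 4.3.** *Under (4.1), there is a subspace $E$ such that, with $Q=P_{E^\perp}$,*

$$\dim E\le Cd\Lambda_0^2\quad\text{and}\quad\operatorname{sfat}(QS,s)\le Cd\Lambda_0^3/s\quad\text{for all }s\ge1/4. \tag{4.4}$$

*Proof.* If $N\le K$, take $E=\mathbb R^N$. Otherwise let $E$ be the sum of the spaces $E_q$ over $q=1,2,4,\dots$ with $q\le K$. Then $\dim E\le2K(1+\log_2K)$.

A tree in $QS$ gives a tree in $S$ with vectors in $E^\perp$. Let $q\ge1$ be the least power of two with $q\ge W/s$. If $q=1$, Lemma 4.2 gives $\operatorname{sfat}(QS,s)=0$. Otherwise $q<2W/s$, and $\operatorname{sfat}(QS,s)<q$. The last inequality follows from Lemma 4.2 if $q\le K$, and from $\operatorname{sfat}(QS,s)\le d\le K$ if $q>K$. □

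## 5 A minimax rule

We next give a rule that works well when the covering entropy decays like $1/s$. Its analysis adapts the minimax and chaining argument of [BGM26]; see also [RST15]. The version below bounds the total slack of central cuts, which is what space dilation will require.

**Lemma 5.1.** *Let $Y$ be a nonempty compact convex subset of a Euclidean space, let $n\ge1$, and put*

$$\Xi=\sum_{j\ge0}2^jh(Y,2n,2^j).$$

*There is a rule choosing $y^t\in Y$ as a function of $c^1,\dots,c^{t-1}\in B$ with the following property. If $y\in Y$, $r\le n$, and $\ell_t:=\langle c^t,y^t-y\rangle\ge0$ for $t=1{:}r$, then*

$$\sum_{t=1}^r\ell_t\le200(n+\Xi). \tag{5.1}$$

*Proof.* (i) Choose a finite set $\mathcal A\ni0$ of affine functions with slopes in $B$, such that each function $\langle c,\cdot-z\rangle$ with $c\in B$, $z\in Y$ is within $1$ of a member, uniformly on $Y$. Let $\phi(v)=v_-/12-12v_+$. For sequences in $\mathcal A$ define

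$$V_n(a_1,\dots,a_n)=\max_{y\in Y}\sum_t\phi(a_t(y)),$$

$$V_{t-1}(a_1,\dots,a_{t-1})=\min_{z\in Y}\max_{a\in\mathcal A}\,[\,a(z)+V_t(a_1,\dots,a_{t-1},a)\,]. \tag{5.2}$$

The rule takes a minimizer in (5.2) as $y^t$. On receiving $c^t$, it records an approximation $a_t\in\mathcal A$ of $\langle c^t,\cdot-y^t\rangle$.

Continuing the sequence by zeros after time $r$, we obtain $V_0\ge\sum_{t\le r}[a_t(y^t)+\phi(a_t(y))]$. Here $a_t(y^t)\ge-1$. Since $\phi$ is nonincreasing and $\ell_t\ge0$, also $\phi(a_t(y))\ge\phi(1-\ell_t)\ge\ell_t/12-12$. Thus

$$\sum_{t\le r}\ell_t\le12V_0+156n. \tag{5.3}$$

(ii) By the minimax theorem, there are distributions $\pi_t$ on $\mathcal A$, depending on $a_1,\dots,a_{t-1}$, such that

$$V_{t-1}=\min_{z\in Y}\mathbb E_{\pi_t}a(z)+\mathbb E_{\pi_t}V_t.$$

Generate a random sequence as follows. At time $t$ draw two independent elements from $\pi_t$, and toss a fair coin to name one $a_t$ and the other $a_t'$. Given the whole sequence $(a_t)$, the law of $a_t'$ is $\pi_t$. Telescoping and Jensen's inequality give

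$$V_0\le\mathbb E\max_{y\in Y}\sum_t[\mathbb E_{\pi_t}a(y)+\phi(a_t(y))]\le\mathbb E\max_{y\in Y}\sum_t[a'_t(y)+\phi(a_t(y))].$$

The last summand equals

$$[a_t'(y)_+-12a_t(y)_+]+\tfrac1{12}[a_t(y)_--12a'_t(y)_-]. \tag{5.4}$$

(iii) Write either bracket in (5.4) as $\alpha_t(y)-12\beta_t(y)$. For all $\alpha,\beta\ge0$,

$$\alpha\le3+3\sum_{j\ge0}2^j\mathbf 1[\alpha>3\cdot2^j],\qquad2\beta\ge\sum_{j\ge0}2^j\mathbf 1[\beta>2^j]. \tag{5.5}$$

Only finitely many $j$ contribute, since $\mathcal A$ is uniformly bounded on $Y$.

Fix $j$ and a smallest $(2n,2^j)$-cover of $Y$. Feed its predictors the slopes of each drawn pair, in the order drawn, before the coin is tossed. A predictor then yields estimates $\hat\alpha_t,\hat\beta_t$, obtained by substituting its predictions for the linear parts. Put $I_t=\mathbf 1[\hat\alpha_t>2^{j+1}]$ and $I'_t=\mathbf 1[\hat\beta_t>2^{j+1}]$. For a predictor that is accurate for $y$,

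$$\mathbf 1[\alpha_t(y)>3\cdot2^j]-2\cdot\mathbf 1[\beta_t(y)>2^j]\le I_t-2I'_t.$$

For each fixed predictor, reversing the coin at time $t$ interchanges $I_t$ and $I_t'$. Since $(e^{1/3}+e^{-2/3})/2<1$, the conditional expectation of $\exp((I_t-2I_t')/3)$ given the past is at most $1$. Summing exponential moments over the cover gives

$$\mathbb E\max_p\sum_t(I_t-2I'_t)\le3h(Y,2n,2^j).$$

With (5.5), this yields $\mathbb E\max_y\sum_t[\alpha_t(y)-12\beta_t(y)]\le3n+9\Xi$. Hence $12V_0\le13(3n+9\Xi)$, and (5.3) implies (5.1). □

## 6 Space dilation

Theorem 4.3 makes Lemma 5.1 effective for $QS$, but $S$ may be very long in the directions of $E$. To handle these directions we dilate the space along the cuts, as in Shor's methods [Sho85]. The slacks of past cuts are treated as additional unknowns in an $\ell_1$ ball, and Lemma 5.1 itself will keep them in that ball.

Assume (4.1), and let $E$ and $Q$ be as in Theorem 4.3. For an integer $n\ge2$ and $0<\eta\le1$ put

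$$H_1=(4D)^{-2}P_E+Q,\qquad\rho=600\eta n,\qquad Y=H_1^{1/2}S\times\rho B_1^n\subset\mathbb R^{N+n}.$$

**Lemma 6.1.** *One can choose $n\le Cd\Lambda_0^7$ and $\eta$ so that the quantity $\Xi$ of Lemma 5.1 satisfies $\Xi\le2n$, and*

$$(\dim E)\ln(1+4D^2n)\le\eta^2n/12. \tag{6.1}$$

*Proof.* Let $\Lambda_1=\Lambda_0+\ln n$. We have

$$Y\subset\tfrac14B+(QS\times\{0\})+(\{0\}\times\rho B_1^n).$$

For $s=2^j\ge1$, (3.1) therefore gives

$$h(Y,2n,s)\le h(QS,2n,s/2)+h(\rho B_1^n,2n,s/4).$$

By Lemma 3.1(ii) and (4.4), the first term is at most $Cd\Lambda_1^4/s$, and it vanishes for $s\ge2D$. By Lemma 3.1(iv), the second is at most $C\rho\Lambda_1/s$, and it vanishes for $s\ge4\rho$. Hence, for some $C_2\ge1$,

$$\Xi\le C_2(d\Lambda_1^5+\eta n\Lambda_1^2).$$

Take $\eta=1/(C_2\Lambda_1^2)$. By (4.4), both requirements then hold if $n\ge Cd\Lambda_1^7$. Let $n=\lceil C_3d\Lambda_0^7\rceil$ with $C_3\ge2$. Since $d\le16D^2$, we have $\Lambda_1\le C(1+\ln C_3)\Lambda_0$. A sufficiently large absolute $C_3$ thus works. □

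With these parameters, we run the rule of Lemma 5.1 on $Y$ inside the following center rule.

**Procedure 6.2.** For $t=1{:}n$ perform the following steps.

*Step 1 (Center).* Form the $N\times(N+n)$ matrix $M_t$ and the vector $o^t\in\mathbb R^{N+n}$ given by

$$M_t=[H_1^{1/2},\eta v^1,\dots,\eta v^{t-1},0,\dots,0],$$

$$o^t=(0;\ \eta\langle v^1,z^1\rangle,\dots,\eta\langle v^{t-1},z^{t-1}\rangle,0,\dots,0).$$

Let $H_t=M_tM_t^T$. Obtain $y^t$ from the rule of Lemma 5.1, and output $z^t=H_t^{-1}M_t(y^t+o^t)$.

*Step 2 (Dilation).* On receiving $u^t\in B$, set

$$\omega_t=\max\{2,\langle u^t,H_t^{-1}u^t\rangle^{1/2}\},\qquad v^t=u^t/\omega_t,\qquad c^t=M_t^TH_t^{-1}v^t.$$

Pass $c^t$ to the rule of Lemma 5.1.

The last step is admissible because $|c^t|^2=\langle v^t,H_t^{-1}v^t\rangle\le1$.

**Lemma 6.3.** *Procedure 6.2 has tolerance $2400$.*

*Proof.* Suppose that some $x\in S$ has $\langle u^t,z^t-x\rangle>2400$ for all $t$. Put $\ell_t=\langle v^t,z^t-x\rangle>0$.

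(i) We show by induction on $r$ that $\sum_{t\le r}\ell_t\le600n$. This is trivial for $r=0$. If it holds for $r-1$, then

$$y=(H_1^{1/2}x;\ -\eta\ell_1,\dots,-\eta\ell_{r-1},0,\dots,0)\in Y.$$

For $t\le r$, the first $N+t-1$ coordinates of $y+o^t$ agree with those of $M_t^Tx$, and the remaining columns of $M_t$ vanish. Hence $M_t(y+o^t)=H_tx$. It follows that

$$z^t-x=H_t^{-1}M_t(y^t-y),\qquad\ell_t=\langle c^t,y^t-y\rangle\quad\text{for }t=1{:}r.$$

Lemma 5.1 holds for every sequence $(c^t)$ and every point of $Y$, so it applies to this $y$. Since $\Xi\le2n$, it gives $\sum_{t\le r}\ell_t\le600n$.

(ii) Let $n_1$ be the number of indices with $\omega_t>2$. We have $H_{t+1}=H_t+\eta^2v^t(v^t)^T$, which also defines $H_{n+1}$. The determinant never decreases, and it grows by the factor $1+\eta^2$ when $\omega_t>2$. Thus $G=H_1^{-1/2}H_{n+1}H_1^{-1/2}$ satisfies

$$\ln\det G\ge n_1\ln(1+\eta^2)\ge n_1\eta^2\ln2.$$

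By Fischer's inequality, $\det G$ is at most the product of the determinants of its diagonal blocks on $E$ and $E^\perp$. Since $|v^t|\le1/2$, the first block has eigenvalues at most $1+4D^2n$. The second is the identity plus a positive semidefinite matrix of trace at most $\eta^2n/4$. By (6.1),

$$\ln\det G\le\eta^2n/12+\eta^2n/4.$$

Hence $n_1\le n/(3\ln2)<n/2$.

(iii) At more than $n/2$ indices we have $\omega_t=2$, and so $\ell_t>1200$. This contradicts (i). □

## 7 Efficiency

The preceding sections combine to give our main result. Recall that $\Lambda=\ln(3+DL_f/\epsilon)$.

**Theorem 7.1.** *There are absolute constants $C,c_0>0$ such that, for every problem (1.1) and every $\epsilon>0$, Algorithm 2.2 satisfies*

$$k\ge\min\big\{4(DL_f/\epsilon)^2,\ C\Lambda^7\operatorname{sfat}(S,c_0\epsilon/L_f)\big\}\quad\Rightarrow\quad f^k_{\rm up}-f^*\le\Delta^k<\epsilon.$$

*Proof.* For the first term, use (2.2) and Lemma 2.3 with $m=(DL_f/\epsilon)^2$.

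For the second, let $\delta=\epsilon/(3L_f)$, $c_0=1/28800$ and $d=\operatorname{sfat}(S,\delta/9600)$. If $d=0$, then $D<\delta/4800$, so $\delta^*(1)\le\delta$. If $d\ge1$, translate $S$ to contain $0$ and scale it by $2400/\delta$. Then (4.1) holds, with $\Lambda_0\le C\Lambda$. After scaling back, Lemmas 6.1 and 6.3 give a rule of tolerance $\delta$ and length at most $Cd\Lambda^7$.

In both cases $\delta^*(2^l)\le\delta$ whenever $2^l>Cd\Lambda^7$. By (2.2), $\delta_lL_f\le2\epsilon/3$ for such $l$, and Lemma 2.3 applies. □

The following consequence involves only Euclidean coverings.

**Corollary 7.2.** *If $S$ is covered by $M$ balls of radius $r$, then Algorithm 2.2 has $\Delta^k<\epsilon$ for all $k\ge C\Lambda^8[\ln M+(rL_f/\epsilon)^2]$.*

*Proof.* We may assume $r\le D$. Let $s=c_0\epsilon/L_f$ and $d=\operatorname{sfat}(S,s)\le(D/s)^2$. If $d\ge1$, Lemma 3.1 and (3.2) give

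$$d\ln2\le h(S,d,s/2)\le\ln M+C\Lambda(r/s)^2.$$

Now apply Theorem 7.1. □

**Example 7.3.** Let $L_f=1$ and $\epsilon\sqrt n\le1$. Let $S$ be the product of the unit ball of $\mathbb R^n$ and a ball of radius $\epsilon\sqrt n$ in $\mathbb R^{N-n}$. It is covered by at most $(3/\epsilon)^n$ balls of radius $\epsilon\sqrt{n+1}$. Corollary 7.2 gives $O(n\ln^9(3/\epsilon))$ evaluations for every $N$. By comparison, (1.2) has order $\epsilon^{-2}$, an error bound of order $1/k$ requires order $\epsilon^{-1}$, and the center of gravity estimate [NeY83] grows linearly with $N$.

## 8 Optimality

We now show that any fast minimization method yields a small cover of $S$. The resisting oracle below makes new subgradients orthogonal to past trial points, in the manner of [NeY83].

**Theorem 8.1.** *For every $\delta>0$ and every integer $\lambda\ge1$,*

$$\operatorname{sfat}(S,3\delta/\lambda)\le C\lambda^2\ln(3+\lambda D/\delta)\,\mathcal N(S,\delta).$$

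*Proof.* Fix a method that succeeds with $k=\mathcal N(S,\delta)$ trial points $x^1,\dots,x^k$. Let $x\in S$ and $g_1,\dots,g_n\in B$ be arbitrary.

(i) We process the vectors $g_t$ while maintaining a subspace $U$, initially spanned by $x^1$. At time $t$ let $a=g_t-P_Ug_t$. Call $t$ a *miss* if $|\langle a,x\rangle|>\delta/\lambda$. In that case, change the sign of $a$ if necessary so that $\langle a,x\rangle<-\delta/\lambda$, and add $a$ to $U$.

Group the misses into consecutive blocks of size $\lambda^2$. When block $j$ is complete, let $\bar a_j$ be the sum of its vectors divided by $\lambda$. These vectors are orthogonal, so

$$|\bar a_j|\le1,\qquad\langle\bar a_j,x\rangle<-\delta.$$

Answer the trial point $x^j$ according to $f_j=\max_{i\le j}\langle\bar a_i,\cdot\rangle$, returning the maximizing slope of least index. If $j<k$, obtain $x^{j+1}$ and add it to $U$.

Suppose that $k$ blocks are completed. We have $\bar a_i\perp x^j$ for $i\ge j$. Hence all answers agree with the least-index oracle for $f_k$, and $f_k(x^j)\ge0$ for $j=1{:}k$. But $f_k$ has Lipschitz constant $1$ and $\min_Sf_k\le f_k(x)<-\delta$, contradicting the choice of the method. Thus there are fewer than $\lambda^2k$ misses, and $\dim U\le m:=2\lambda^2k$ throughout.

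(ii) Given the times and signs of the misses, a predictor can reconstruct $U$ and its Gram–Schmidt basis $e_1,e_2,\dots$ as the vectors $g_t$ arrive. Give it also the numbers $\langle e_i,x\rangle$, rounded to within $\delta/(\lambda\sqrt m)$. Each rounded number has at most $2+\lambda D\sqrt m/\delta$ possible values.

After updating $U$ at time $t$, the predictor outputs the resulting approximation of $\langle g_t,P_Ux\rangle$. Rounding contributes an error of at most $\delta/\lambda$. Moreover, $|\langle g_t,x-P_Ux\rangle|\le\delta/\lambda$, because either $t$ is not a miss or now $g_t\in U$. Counting the predictors gives

$$h(S,n,2\delta/\lambda)\le m\ln(2n+1)+m\ln(2+\lambda D\sqrt m/\delta).$$

(iii) Take $n=\operatorname{sfat}(S,3\delta/\lambda)$. If $n\le m$, we are done. Otherwise $m<n\le(\lambda D/\delta)^2$ by Lemma 3.1(i), so both logarithms are at most $C\ln(3+\lambda D/\delta)$. Lemma 3.1(iii) completes the proof. □

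**Corollary 8.2.** *For every problem (1.1) and every $\epsilon>0$, Algorithm 2.2 satisfies*

$$k\ge C\Lambda^8\,\mathcal N(S,\epsilon/L_f)\quad\Rightarrow\quad f^k_{\rm up}-f^*\le\Delta^k<\epsilon.$$

*Moreover, with $d=\operatorname{sfat}(S,c_0\epsilon/L_f)$,*

$$d/(C\Lambda)\le\mathcal N(S,\epsilon/L_f)\le1+C\Lambda^7d.$$

*Proof.* Theorem 8.1 with $\delta=\epsilon/L_f$ and $\lambda=3/c_0$ gives (1.5). Combine it with Theorem 7.1. □

## 9 Conclusions

The squared diameter in the estimate of [Kiw93] can be replaced by a quantity that is correct, up to logarithmic factors, for every compact convex set and every accuracy. The method keeps feasible trial points and certified gaps, and does not use $f^*$, $L_f$ or $\epsilon$. Its trial points depend only on subgradient directions. Consequently, for deterministic methods and Euclidean Lipschitz objectives, function values and infeasible trial points can reduce the worst-case number of trial points by at most the factor $C\Lambda^8$.

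The result concerns evaluations only. The recursion (5.2) has exponential size, the subspace $E$ comes from an existence argument, and we have not optimized the constants or the powers of $\Lambda$. We do not know whether a polynomial-time method can achieve the same estimate, or whether randomized methods can do substantially better on some sets.
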